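\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label=(\roman*)}

\title{\bf Asymptotic event-triggered estimation of linear systems\\ without an observer copy at the sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study remote state estimation for a detectable linear time-invariant plant whose sensor runs no model, does not know the input, and stores only its last transmitted value and one scalar variable. For such sensors, Petri et al.\ proved practical stability of the estimation error, and a minimum inter-event time when the output derivative is bounded. We remove both the residual error and the boundedness condition, assuming that the observer knows the input, shares a clock with the sensor, and receives packets without loss or delay. The sensor checks a threshold that shrinks during silence, with any period outside a countable set. The estimation error is then input-to-state stable. Without perturbations, and with a suitable threshold, it converges to zero at any exponential rate allowed by the unobservable modes. The threshold can be tuned so that the transmission rate exceeds that of the earlier design by at most an arbitrarily small amount, and vanishes whenever the output converges. For controllable plants, a variant that transmits in short bursts is optimal up to constant factors: it matches the worst-case transmission rate of any deterministic causal scheme at all output amplitudes, and its disturbance gain up to an added linear term. The bounds are worked out for a battery model.
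\end{abstract}

\section{Introduction}

Observers are often run at a distance from the sensors that feed them, so that each measurement has to cross a packet-based network. Scheduled transmissions give exponentially convergent estimates, see, e.g., \cite{ferrante}, but they load the network at the same pace whether or not anything happens to the plant. Event-triggered policies let the data decide, and save transmissions when the output is quiet.

Event-triggered designs fall roughly into two groups. In the first, the triggering condition involves a state estimate, so the sensor needs a model or a copy of the observer \cite{scheres,tanwani,krauss}. The error can then be driven to zero, and \cite{scheres} obtains input-to-state stability together with a minimum inter-event time. In the second group, the sensor merely compares the output with the last value it sent \cite{sijs12,petri21,petri24}. The closest work to ours is that of Petri, Postoyan, Astolfi, Ne\v{s}i\'c and Heemels \cite{petri21}, who add a scalar filter to this comparison. Their main theorem shows that a Lyapunov function of the error decays exponentially down to a level $\nu>0$. Their minimum inter-event time requires a bound on the output derivative, and it tends to zero with $\nu$. The nonlinear and decentralized extension \cite{petri24} also gives practical stability, and \cite[Remark~3]{petri24} argues that an asymptotic property would call for a copy of the observer at each sensor.

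In this paper we show that, for detectable linear plants, no such copy is needed. The sensor still has a single auxiliary scalar and still sends only the current output. It checks its triggering condition with a period $h$, on a clock shared with the observer, and its threshold shrinks while it is silent. On the observer side, the zero-order hold is replaced by a prediction from the last few samples, projected onto the set of outputs compatible with the silence. As in \cite{petri21}, the observer knows the input and the channel is ideal.

For every $h>0$ outside a countable set, we prove that the estimation error is input-to-state stable with no residual term (Theorem~\ref{thm:iss}). Without perturbations, a suitable threshold recovers the decay rate of \cite[Theorem~1]{petri21} with $\nu=0$ (Corollary~\ref{cor:nu}). The minimum inter-event time is $h$, which may be arbitrarily large, for all initial states and inputs. The additional transmission rate with respect to \cite{petri21} can be made arbitrarily small, and the total rate vanishes when the output converges (Theorem~\ref{thm:count}). We then show that little can be gained with a more powerful sensor when the plant is controllable. Take any deterministic causal scheme with disturbance gain $\gamma$. A burst version of our rule has gain at most a constant times $\rho+\gamma(\rho)$, and its worst-case transmission rate is at most $\max\{n_x,2\}$ times larger at every output amplitude, where $n_x$ is the plant order (Theorem~\ref{thm:opt}).

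Several ingredients are borrowed. Periodic evaluation of a triggering condition comes from \cite{heemels}, auxiliary triggering variables from \cite{girard,petri21}, and decaying thresholds are used in, e.g., \cite{seyboth}. The information carried by silence is exploited in \cite{sijs12,sijs13,setmem}, and reconstruction from several event-based samples in \cite{tanwani}. Zeros of linear recurrences were linked to observability with missing data in \cite{jungers}. Our lower bound uses an indistinguishability argument, as is usual for data-rate bounds, see, e.g., \cite{khojasteh}. The contribution is a design that remains robustly convergent although its inter-event times are unbounded and depend on an input that the sensor does not see, together with the matching converse.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} sets up the problem. The design is described in Section~\ref{sec:design} and analyzed in Section~\ref{sec:main}. Section~\ref{sec:case} treats the battery model, and Section~\ref{sec:concl} closes with some open questions.

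\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. If $O$ has full column rank, $O^\dagger:=(O^\top O)^{-1}O^\top$. Given $h>0$, we set $t_k:=kh$ for $k\in\Z_{\ge0}$. Our hybrid systems flow between the instants $t_k$ and jump at them. Their solutions are therefore indexed by $t$ alone and taken left-continuous, and $t_k^+$ refers to the value after a jump.

The following theorem of Schmidt \cite{schmidt} is used only in Lemma~\ref{lem:reg}(iii). Let $f_k=\sum_jP_j(k)\beta_j^k$, $k\in\Z$, be a nonempty sum in which the $P_j$ are nonzero complex polynomials with $\sum_j(1+\deg P_j)\le n$, the $\beta_j$ are nonzero, and no ratio $\beta_j/\beta_l$ with $j\ne l$ is a root of unity. Then $f_k=0$ for at most $Z(n):=\exp\exp\exp(3n\log n)$ integers $k$.

\section{Problem statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
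\dot x=Ax+Bu+w,\qquad y=Cx+v,
\end{equation}
with $x\in\R^{n_x}$, $(A,C)$ detectable and $C\neq0$. The input $u$ and the disturbance $w$ are measurable and locally essentially bounded, and the noise $v$ is arbitrary. The setting of \cite{petri21} is $w=0$, $v=0$. We put $y_k:=y(t_k)$, $v_k:=v(t_k)$, and
\[
r(t):=\max\Big\{\operatorname*{ess\,sup}_{[0,t]}|w|,\ \max_{t_k\le t}|v_k|\Big\},\qquad
R(t):=\max_{\|w\|_\infty\le1}\Big|\int_0^te^{A(t-\tau)}w(\tau)\,d\tau\Big| .
\]
The maximum is attained because the reachable set is compact. The function $R$ is positive for $t>0$, and it is nondecreasing since a disturbance can be delayed. No bound on $r$ is known to the designer.

\begin{ass}\label{ass:1}
The observer knows $u$. The sensor and the observer share a clock and the initial values of the sensor's variables. Packets are neither lost nor delayed.
\end{ass}

Assumption~\ref{ass:1} is in force throughout. Compared with \cite{petri21}, it adds the synchronization of the two ends.

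We recall the result to be improved. In \cite{petri21}, the held output $\bar y$ drives the observer
\begin{equation}\label{eq:luen}
\dot{\hat x}_c=A\hat x_c+Bu+L_c(\bar y-C\hat x_c),
\end{equation}
where $(A-L_cC)^\top P+P(A-L_cC)=-Q$ with $P,Q$ positive definite. With $\xi_c:=x-\hat x_c$, $e_c:=\bar y-y$ and $V(\xi_c):=\xi_c^\top P\xi_c$, one has
\begin{equation}\label{eq:diss}
\dot V\le-\alpha V+\gamma_c|e_c|^2,\qquad 0<\alpha<\lambda_{\min}(Q)/\lambda_{\max}(P),
\end{equation}
for some $\gamma_c>0$. The output is sent when $\gamma_c|e_c|^2\ge\sigma c_1\eta_c+\varepsilon$. Here $\dot\eta_c=-c_1\eta_c+c_2|e_c|^2$ and $\eta_c^+=c_3\eta_c$, with $c_1,\varepsilon>0$, $c_3\in[0,1]$ and $\sigma c_2<\gamma_c$. By \cite[Theorem~1]{petri21}, for any $\nu>0$ the parameters can be chosen so that, for some $d>0$,
\begin{equation}\label{eq:old}
V(\xi_c(t))\le e^{-\alpha t}\big(V(\xi_c(0))+d\eta_c(0)\big)+\nu .
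\end{equation}
The inter-event times are bounded from below in \cite[Theorem~2]{petri21} provided $|CAx+CBu|$ stays bounded.

We want to eliminate $\nu$ and this proviso, while keeping a comparably simple sensor and the savings of event-triggering. We fix a target rate $\lambda>0$ such that all unobservable eigenvalues of $(A,C)$ have real part less than $-\lambda$. These are eigenvalues of $A-L_cC$, so their real parts are at most $-\lambda_{\min}(Q)/(2\lambda_{\max}(P))$. Hence some $\lambda>\alpha/2$ is always allowed. If $(A,C)$ is observable, $\lambda$ is arbitrary.

\section{Triggering rule and hybrid model}\label{sec:design}

\subsection{A threshold bounded away from zero prevents convergence}

Take the oscillator
\begin{equation}\label{eq:osc}
\dot x_1=x_2+u,\qquad \dot x_2=-x_1,\qquad y=x_1,
\end{equation}
with $u=0$ and $\bar y=0$ initially. If the threshold never falls below $\delta>0$, none of the solutions $\kappa(\sin t,\cos t)$ with $|\kappa|<\delta$ causes a transmission, and no observer can converge to all of them. Changing only the observer of \cite{petri21} is therefore not enough.

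\subsection{Dynamic triggering rule}

Let $\theta\in[0,1)$ and let $\varphi$ be a nonnegative, nonincreasing function. At time $t_k$ the sensor holds $\bar y_k$ and a scalar $\eta_k\ge0$. It transmits $y_k$ if and only if
\begin{equation}\label{eq:rule}
|y_k-\bar y_k|>\varphi(\eta_k).
\end{equation}
We call the step $k$ \emph{active} if $y_k$ is transmitted and \emph{silent} otherwise, and we denote by $J_k$ the number of active steps in $\{0,\dots,k-1\}$. The sensor updates
\begin{equation}\label{eq:sensor}
(\bar y_{k+1},\eta_{k+1})=
\begin{cases}
(y_k,\ \theta\eta_k+1)&\text{if $k$ is active},\\
(\bar y_k,\ \eta_k+1)&\text{if $k$ is silent}.
\end{cases}
\end{equation}
Thus $\eta$ is a timer, which is only partly reset by a transmission when $\theta>0$. This keeps the threshold small for as long as the observer relies on old samples. The observer can reproduce $(\bar y_k,\eta_k)$ from what it receives.

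\subsection{Choice of the period}

A vanishing threshold is not sufficient either, because the input can place the events at uninformative times. Take \eqref{eq:osc} with $h=\pi/2$, $\varphi>0$ and $\bar y_0=D:=\varphi(0)+1$. Since $u$ can make $x_1$ follow any smooth function, we can have $(y_k)=(0,0,D,D,0,0,\dots)$. The active steps are then the even ones, and $\eta_k$ is bounded. Adding $\kappa(\sin t,\cos t)$ to the state, with $0<|\kappa|\le\varphi(\sup_k\eta_k)$, changes neither the event times nor the transmitted values. Again, no observer converges. We exclude such resonances through the choice of $h$.

Let the rows of $T\in\R^{n\times n_x}$ be an orthonormal basis of the orthogonal complement of the unobservable subspace of $(A,C)$. Set $A_o:=TAT^\top$, $H:=CT^\top$ and $F:=e^{A_oh}$. Then $TA=A_oT$, $C=HT$, and $(A_o,H)$ is observable. For $a=(a^1,\dots,a^N)\in\Z^N$, let $O(a)$ be the matrix obtained by stacking $HF^{-a^1},\dots,HF^{-a^N}$.

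\begin{defn}
The period $h$ is \emph{$N$-regular} if $O(a)$ has rank $n$ whenever $a^1,\dots,a^N$ are distinct integers.
\end{defn}

\begin{lem}\label{lem:reg}
\leavevmode
\begin{enumerate}
\item Every $h>0$ outside a countable set is $n$-regular.
\item If the eigenvalues of $A_o$ are real, every $h>0$ is $n$-regular.
\item If no two distinct eigenvalues of $A_o$ differ by a rational multiple of $2\pi\mathrm{i}/h$, then $h$ is $N$-regular for every $N>Z(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $O(a)z=0$ with $z\ne0$. By observability, some component $f$ of $t\mapsto He^{A_ot}z$ is not identically zero. It vanishes at the $N$ points $-a^ih$. By the Cayley--Hamilton theorem, $f^{(n)}+\sum_{i<n}b_if^{(i)}=0$, where the $b_i$ are the coefficients of the characteristic polynomial of $A_o$.

(i) Let $N=n$, and let $I$ be a compact interval of length $\ell>0$ containing these zeros. By Rolle's theorem, each $f^{(i)}$ with $i<n$ vanishes somewhere in $I$. Hence $m:=\max_{i<n}\max_I|f^{(i)}|>0$ satisfies $m\le\ell\max\{1,\sum_i|b_i|\}\,m$. This is impossible when $\ell$ is below a constant depending only on $A_o$. So, for fixed $a$, the real analytic function $h\mapsto\det(O(a)^\top O(a))$ is nonzero for small $h>0$, and it has countably many zeros. There are countably many tuples $a$, which proves (i).

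(ii) When the characteristic roots are real, a nonzero solution has at most $n-1$ real zeros. This follows by induction on $n$, applying Rolle's theorem to $e^{-\mu t}f(t)$ for a root $\mu$.

(iii) We have $f(kh)=\sum_\mu P_\mu(k)(e^{\mu h})^k$, where $\mu$ ranges over a nonempty set of distinct eigenvalues of $A_o$, the polynomials $P_\mu$ are nonzero, and $\sum_\mu(1+\deg P_\mu)\le n$. By hypothesis, no $e^{(\mu-\mu')h}$ with $\mu\ne\mu'$ is a root of unity. Schmidt's theorem gives $N\le Z(n)$, a contradiction.
\end{proof}

\subsection{Observer}

Let $\chi_k:=Tx(t_k)$. Then
\begin{equation}\label{eq:chi}
\chi_{k+1}=F\chi_k+T\hat u_k+T\hat w_k,\qquad y_k=H\chi_k+v_k,
\end{equation}
where $\hat u_k:=\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-\tau)}Bu(\tau)d\tau$ is known to the observer at time $t_{k+1}$. The term $\hat w_k$ is defined in the same way with $w$ in place of $Bu$, so that $|\hat w_k|\le R(h)r(t_{k+1})$.

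The observer stores $N$ pairs $(a^i_k,p^i_k)$ with integers $1\le a^1_k<\dots<a^N_k$. The entry $a^i_k$ is the age of the $i$-th most recent sample, and $p^i_k$ is that sample corrected for the input applied since. The memory is updated from step $k$ to step $k+1$ in two stages. First, if $k$ is active, the oldest pair is discarded and $(0,y_k)$ is inserted in first position. Second, whether $k$ is active or not, each pair undergoes
\begin{equation}\label{eq:mem}
(a,p)\mapsto\big(a+1,\ p+HF^{-(a+1)}T\hat u_k\big).
\end{equation}

Let $p_k$ be the stack of the $p_k^i$, and let $\Pi_k$ be the Euclidean projection onto the closed ball with center $\bar y_k$ and radius $\varphi(\eta_k)$. At step $k$ the observer forms
\begin{equation}\label{eq:virtual}
\tilde y_k:=\begin{cases}y_k&\text{if $k$ is active},\\ \Pi_k(Hz_k)&\text{if $k$ is silent},\end{cases}
\qquad\text{where } z_k:=O(a_k)^\dagger p_k .
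\end{equation}
This signal drives a periodic sampled-data observer,
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+Bu\quad(t\ne t_k),\qquad
\hat x(t_k^+)=\hat x(t_k)+L\big(\tilde y_k-C\hat x(t_k)\big).
\end{equation}
We choose $L$ so that $\Phi:=e^{Ah}(I-LC)$ has spectral radius less than $e^{-\lambda h}$. This is possible as soon as $O(1,\dots,N)$ has rank $n$. Indeed, $(F,H)$ is then observable, so $(e^{Ah},C)$ and $(A,C)$ have the same unobservable subspace, on which the eigenvalues of $e^{Ah}$ have modulus less than $e^{-\lambda h}$.

Equations \eqref{eq:plant}, \eqref{eq:rule}, \eqref{eq:sensor} and \eqref{eq:mem}--\eqref{eq:obs} form the overall hybrid model. Its estimation error and memory error are
\[
\xi:=x-\hat x,\qquad \zeta_k:=p_k-O(a_k)\chi_k .
\]
An initial condition is \emph{admissible} if $\eta_0\ge\theta^{i-1}a_0^i$ for $i=1,\dots,N$. This does not restrict $x(0)$, $\hat x(0)$, $\bar y_0$ or $p_0$. A natural admissible choice is
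\begin{equation}\label{eq:init}
a_0^i=i,\qquad \eta_0=1/(1-\theta),\qquad p_0=O(a_0)T\hat x(0),
\end{equation}
for which $|\zeta_0|\le\|O(a_0)\|\,|\xi(0)|$.

\section{Main result}\label{sec:main}

\subsection{Stability}

With a regular period, any threshold that tends to zero removes the residual error.

\begin{thm}\label{thm:iss}
Let $h$ be $N$-regular, let $\theta\in(0,1)$, and let $\varphi:\R_{\ge0}\to\R_{\ge0}$ be nonincreasing with limit $0$. There exist a constant $K$ depending only on $(A,C,h,L,\lambda)$, a continuous nondecreasing function $\Gamma\le2\varphi(0)$ with $\Gamma(0)=0$, and a nonincreasing function $b$ with limit $0$, such that the following holds.
\begin{enumerate}
\item For every admissible initial condition, all $u$, $w$, $v$, and all $t\ge0$,
\begin{equation}\label{eq:iss}
|\xi(t)|\le K\Big(e^{-\lambda t}|\xi(0)|+\min\{\Gamma(|\zeta_0|),b(t)\}+r(t)+\Gamma(r(t))\Big).
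\end{equation}
\item If, moreover,
\begin{equation}\label{eq:sum}
\sum_{k\ge0}e^{\lambda hk}\varphi(\theta^{N-1}k)<\infty,
\end{equation}
then the minimum in \eqref{eq:iss} can be replaced by $e^{-\lambda t}\psi(|\zeta_0|)$, for a bounded, continuous, nondecreasing function $\psi$ with $\psi(0)=0$. In particular, when $w=0$ and $v=0$,
\begin{equation}\label{eq:exp}
|\xi(t)|\le Ke^{-\lambda t}\big(|\xi(0)|+\psi(|\zeta_0|)\big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We bound $e_k:=\tilde y_k-y_k$ in two ways. When $\eta_k$ is small, the stored samples are recent and the prediction is accurate. When $\eta_k$ is large, the ball in \eqref{eq:virtual} is small.

\emph{Step 1: the timer bounds the ages.} We claim that, for all $k$,
\begin{equation}\label{eq:inv}
\eta_k\ge\theta^{i-1}a_k^i\quad(i=1,\dots,N),\qquad \eta_k\ge\theta^{J_k}k .
\end{equation}
This holds at $k=0$ by admissibility. At a silent step, $\eta_k$, $a_k^i$ and $k$ all increase by one, which preserves \eqref{eq:inv}. At an active step, $a^1_{k+1}=1\le\eta_{k+1}$, and for $i\ge2$,
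\[
\eta_{k+1}=\theta\eta_k+1\ge\theta^{i-1}a_k^{i-1}+1\ge\theta^{i-1}(a_k^{i-1}+1)=\theta^{i-1}a^i_{k+1}.
\]
Likewise $\eta_{k+1}\ge\theta^{J_k+1}k+1\ge\theta^{J_{k+1}}(k+1)$. This proves the claim.

\emph{Step 2: prediction error.} The error of a pair $(a,p)$ at step $k$ is $p-HF^{-a}\chi_k$. A pair inserted at step $k$ has error $v_k$. By \eqref{eq:chi}, after the update \eqref{eq:mem} the error of a pair is
\[
p+HF^{-(a+1)}T\hat u_k-HF^{-(a+1)}\chi_{k+1}
=\big(p-HF^{-a}\chi_k\big)-HF^{-(a+1)}T\hat w_k .
\]
The initial pairs have all been discarded once $J_k\ge N$. Let $\iota_k:=1$ if $J_k<N$ and $\iota_k:=0$ otherwise. Summing the increments for each pair gives
\begin{equation}\label{eq:zeta}
|\zeta_k|\le\iota_k|\zeta_0|+q(a_k^N)\,r(t_k),\qquad
q(j):=\sqrt N\Big(1+R(h)\sum_{l=1}^{j}\|HF^{-l}\|\Big).
\end{equation}
Define
\[
g(\eta):=1+\|H\|\max_a\|O(a)^\dagger\|\,q(a^N),
\]
where $a$ ranges over the integer tuples with $1\le a^1<\dots<a^N\le\max\{N,\theta^{1-N}\eta\}$. There are finitely many such tuples, and each $O(a)$ has rank $n$, so $g$ is finite and nondecreasing. By \eqref{eq:inv}, $a_k$ is among the tuples defining $g(\eta_k)$. Since $z_k-\chi_k=O(a_k)^\dagger\zeta_k$ and $q\ge1$,
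\begin{equation}\label{eq:pred}
|Hz_k-y_k|\le g(\eta_k)\big(r(t_k)+\iota_k|\zeta_0|\big).
\end{equation}

\emph{Step 3: projection.} At an active step, $e_k=0$. At a silent step, both $y_k$ and $\tilde y_k$ lie in the ball onto which $\Pi_k$ projects. As $\Pi_k$ is nonexpansive and fixes $y_k$,
\begin{equation}\label{eq:proj}
|e_k|\le\min\{2\varphi(\eta_k),\,|Hz_k-y_k|\}.
\end{equation}
Set
\[
\Gamma(\rho):=\sup_{\eta\ge0}\min\{2\varphi(\eta),\,g(\eta)\rho\},\qquad\rho\ge0 .
\]
This function is nondecreasing, at most $2\varphi(0)$, and zero at $0$. It is continuous on $(0,\infty)$ because $\Gamma(\kappa\rho)\le\kappa\Gamma(\rho)$ for $\kappa\ge1$. It is continuous at $0$ because $\Gamma(\rho)\le\max\{g(\bar\eta)\rho,2\varphi(\bar\eta)\}$ for every $\bar\eta$, and $\varphi$ tends to $0$.

If $\iota_k=1$, then $\eta_k\ge\theta^{N-1}k$ by \eqref{eq:inv}. Combining \eqref{eq:pred} and \eqref{eq:proj} with the inequality $\min\{X,Y+Y'\}\le\min\{X,Y\}+\min\{X,Y'\}$ for nonnegative numbers, we get, for all $k$,
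\begin{equation}\label{eq:ek}
|e_k|\le\Gamma(r(t_k))+\min\{\Gamma(|\zeta_0|),\,2\varphi(\theta^{N-1}k)\}.
\end{equation}

\emph{Step 4: estimation error.} For $t\in(t_k,t_{k+1}]$,
\[
\xi(t)=e^{A(t-t_k)}\big[(I-LC)\xi(t_k)-L(e_k+v_k)\big]+\int_{t_k}^te^{A(t-\tau)}w(\tau)d\tau .
\]
In particular, $\xi(t_{k+1})=\Phi\xi(t_k)-e^{Ah}L(e_k+v_k)+\hat w_k$. The sequence $e^{\lambda hk}\|\Phi^k\|$ is bounded. Hence there is $K_1$, depending only on $(A,C,h,L,\lambda)$, such that
\begin{equation}\label{eq:conv}
|\xi(t)|\le K_1\Big(e^{-\lambda t}|\xi(0)|+r(t)+\sum_{t_k<t}e^{-\lambda(t-t_k)}|e_k|\Big).
\end{equation}
The weights in the sum add up to at most $S:=1/(1-e^{-\lambda h})$. Inserting \eqref{eq:ek} yields \eqref{eq:iss} with $K:=K_1S$ and
\[
b(t):=\sup_{t'\ge t}\ \sum_{t_k<t'}2e^{-\lambda(t'-t_k)}\varphi(\theta^{N-1}k).
\]
For any $k_0$, the terms with $k<k_0$ tend to zero as $t'\to\infty$, and the others add up to at most $2S\varphi(\theta^{N-1}k_0)$. Thus $b(t)\to0$, which proves (i).

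Under \eqref{eq:sum}, the last term of \eqref{eq:ek} contributes at most $e^{-\lambda t}\psi(|\zeta_0|)$ to the sum in \eqref{eq:conv}, where
\[
\psi(\rho):=\sum_{k\ge0}e^{\lambda hk}\min\{\Gamma(\rho),\,2\varphi(\theta^{N-1}k)\}.
\]
This series converges uniformly in $\rho$, so $\psi$ has the properties stated in (ii).
\end{proof}

With the initialization \eqref{eq:init}, inequality \eqref{eq:iss} is an input-to-state stability estimate for $\xi$, uniform in $x(0)$ and $u$. By \eqref{eq:inv}, the state at any $t_k$ is again admissible, so the theorem can be applied from that time on. Consequently, $\xi(t)\to0$ whenever $w$ and $v$ tend to zero. The bound $\Gamma\le2\varphi(0)$ also shows that a practical estimate with a linear disturbance gain is retained, however slowly $\varphi$ decays.

For a direct comparison with \eqref{eq:old}, we can keep the observer \eqref{eq:luen} and use our construction as its holding device.

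\begin{cor}\label{cor:nu}
Under the conditions of Theorem~\ref{thm:iss}(ii), let $\lambda>\alpha/2$, $w=0$ and $v=0$, and replace $\bar y$ by $C\hat x$ in \eqref{eq:luen}. Then, for all $t\ge0$,
\[
V(\xi_c(t))\le e^{-\alpha t}\Big(V(\xi_c(0))+\frac{\gamma_c\|C\|^2K^2}{2\lambda-\alpha}\big(|\xi(0)|+\psi(|\zeta_0|)\big)^2\Big).
\]
\end{cor}

\begin{proof}
Now $e_c=-C\xi$. By \eqref{eq:diss}, $e^{\alpha t}V(\xi_c(t))\le V(\xi_c(0))+\gamma_c\|C\|^2\int_0^te^{\alpha\tau}|\xi(\tau)|^2d\tau$. It remains to insert \eqref{eq:exp}.
\end{proof}

\begin{rem}
Suppose $y$ is split among several nodes with output matrices $C_j$, each applying its own rule \eqref{eq:rule}--\eqref{eq:sensor} on the common clock. Choose $h$ regular for every pair $(A,C_j)$, which again excludes only a countable set, and keep one memory per node. Steps 1--3 do not use detectability, so \eqref{eq:ek} holds for each block of $e_k$, and Step 4 is unchanged. Theorem~\ref{thm:iss} therefore extends to this decentralized setting, with the functions $\Gamma$, $b$ and $\psi$ summed over the nodes.
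\end{rem}

\subsection{Properties of the inter-event times}

We now compare the number of transmissions with that of any zero-order hold that tracks the output to a given accuracy.

\begin{thm}\label{thm:count}
Under the conditions of Theorem~\ref{thm:iss}, the following holds for every admissible initial condition and all $u$, $w$, $v$.
\begin{enumerate}
\item The solution is unique and defined for all $t\ge0$, and transmissions are at least $h$ apart.
\item Let $\delta,\bar\eta>0$ satisfy $\varphi(\bar\eta)\ge\delta$. Let $(y^\circ_l)$ be any sequence with $|y_l-y_l^\circ|\le\delta/2$ for all $l$, and let $J_k^\circ$ be the number of indices $0<l<k$ with $y^\circ_l\ne y^\circ_{l-1}$. Then, for all $k$,
\begin{equation}\label{eq:count}
J_k\le1+J^\circ_k+\frac{\eta_0+k}{(1-\theta)\bar\eta}.
\end{equation}
\item If $\varphi$ is positive and $(y_k)$ converges, then $J_k/k\to0$.
\end{enumerate}
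\end{thm}

\begin{proof}
(i) The flows are linear, jumps and transmissions occur only at the instants $t_k$, and $O(a_k)^\dagger$ is always defined since $h$ is $N$-regular.

(ii) By \eqref{eq:sensor},
\[
0\le\eta_k=\eta_0+k-(1-\theta)\sum_{l<k,\ l\text{ active}}\eta_l .
\]
Hence at most $(\eta_0+k)/((1-\theta)\bar\eta)$ active steps $l<k$ have $\eta_l>\bar\eta$. Next, let $l<k$ be an active step with $\eta_l\le\bar\eta$ that is not the first active step, and let $l'$ be the preceding one. Then $|y_l-y_{l'}|>\varphi(\eta_l)\ge\delta$, so $y^\circ_l\ne y^\circ_{l'}$ and $y^\circ$ changes at some index in $\{l'+1,\dots,l\}$. These index sets are disjoint, so there are at most $J_k^\circ$ such steps. Adding the first active step gives \eqref{eq:count}.

(iii) Fix $\bar\eta>0$ and take $\delta:=\varphi(\bar\eta)$. As $(y_k)$ converges, $y^\circ$ can be chosen eventually constant. Then \eqref{eq:count} gives $\limsup_kJ_k/k\le1/((1-\theta)\bar\eta)$, and $\bar\eta$ is arbitrary.
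\end{proof}

Item (ii) applies to the held output of \cite{petri21}. Along the flows of that scheme, $\gamma_c|e_c|^2\le\sigma c_1\eta_c+\varepsilon$, and thus
\[
\dot\eta_c\le-c_1(1-\sigma c_2/\gamma_c)\eta_c+c_2\varepsilon/\gamma_c .
\]
Since $\eta_c$ does not increase at jumps, it is bounded. Therefore $|e_c|\le\bar e$ during flows and after jumps, for a constant $\bar e>0$ that depends only on the parameters and on $\eta_c(0)$. Choose
\begin{equation}\label{eq:phi}
\varphi(\eta)=2\bar e\,\min\{1,e^{-\mu(\eta-\bar\eta)}\},\qquad \mu>\lambda h\,\theta^{1-N}.
\end{equation}
Then \eqref{eq:sum} holds, so the unperturbed error converges to zero at rate $\lambda$. By \eqref{eq:count}, on every output our long-run transmission rate exceeds that of \cite{petri21} by at most $1/((1-\theta)\bar\eta h)$, and it never exceeds $1/h$. The excess can be made arbitrarily small by increasing $\bar\eta$, at the cost of larger functions $\Gamma$ and $\psi$.

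\subsection{Optimality}

Two differences with existing results remain. The rule of \cite{petri21} stops transmitting altogether when the output stays close to a constant \cite[Lemma~1]{petri21}, whereas ours only slows down. Also, the gain $\Gamma$ is nonlinear, whereas periodic sampling gives a linear gain. We show that both features are unavoidable for controllable plants with $A$ not Hurwitz, and we determine the trade-off between gain and transmission rate.

For this purpose we use a \emph{burst version} of the design. Whenever \eqref{eq:rule} holds at a step that is not part of an earlier burst, the sensor transmits at that step and at the next $N-1$ steps. This requires a counter modulo $N$. We take $\theta=0$, $\eta_0=1$ and $a_0^i=i$, and we allow any nonincreasing $\varphi:\Z_{>0}\to[0,\infty]$, with $\Pi_k$ the identity when $\varphi(\eta_k)=\infty$. Everything else is unchanged. Regularity of $h$ is now replaced by the weaker condition
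\begin{equation}\label{eq:rank}
\operatorname{rank}O(1,\dots,N)=n,
\end{equation}
which holds with $N=n\le n_x$ whenever $(F,H)$ is observable. Define
\[
\Gamma_*(\rho):=\sup_{s\in\Z_{>0}}\min\{\varphi(s),\,R(sh)\rho\}.
\]

\begin{prop}\label{prop:burst}
Under \eqref{eq:rank}, there is a constant $K'$, independent of $\varphi$, such that every solution of the burst version satisfies, for all $t\ge0$,
\[
|\xi(t)|\le K'\Big(e^{-\lambda t}|\xi(0)|+r(t)+\Gamma_*(r(t))
+\sum_{t_k<t}e^{-\lambda(t-t_k)}\min\{\Gamma_*(|\zeta_0|),\varphi(k+1)\}\Big).
\]
\end{prop}

\begin{proof}
Let $k$ be silent, $s:=\eta_k$ and $k':=k-s+1$. The steps $k',\dots,k$ are silent, and either $k'=0$ or a burst ends at $k'-1$. In both cases $a_{k'}=(1,\dots,N)$. By \eqref{eq:zeta},
\[
|z_{k'}-\chi_{k'}|\le\|O(1,\dots,N)^\dagger\|\big(\iota|\zeta_0|+q(N)r(t_k)\big),
\]
where $\iota:=1$ if $k'=0$ and $\iota:=0$ otherwise.

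For $k'\le l<k$ we have $O(a_{l+1})=O(a_l)F^{-1}$. So these matrices have rank $n$, and $O(a_{l+1})^\dagger=FO(a_l)^\dagger$. Since $p_{l+1}=p_l+O(a_{l+1})T\hat u_l$, it follows that $z_{l+1}=Fz_l+T\hat u_l$. Therefore
\[
\chi_k-z_k=F^{s-1}(\chi_{k'}-z_{k'})+T\int_{t_{k'}}^{t_k}e^{A(t_k-\tau)}w(\tau)d\tau ,
\]
and the last term has norm at most $R(sh)r(t_k)$.

To bound $F^{s-1}$, let $|x_0|=1$ and consider the disturbance equal to $e^{A(\tau-h)}x_0$ on $[0,h]$ and to zero afterwards. With zero input, it steers the state from $0$ to $he^{A(s-1)h}x_0$ in time $sh$. Hence
\[
\|F^{s-1}\|\le\|e^{A(s-1)h}\|\le h^{-1}\max_{\tau\in[0,h]}\|e^{-A\tau}\|\ R(sh).
\]
Finally, $|v_k|\le r(t_k)R(sh)/R(h)$. Altogether, $|Hz_k-y_k|\le K_2R(sh)(r(t_k)+\iota|\zeta_0|)$ for some $K_2\ge2$ independent of $\varphi$. When $\iota=1$ we have $s=k+1$, so \eqref{eq:proj} gives
\[
|e_k|\le K_2\big(\Gamma_*(r(t_k))+\min\{\Gamma_*(|\zeta_0|),\varphi(k+1)\}\big).
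\]
This also holds at active steps, where $e_k=0$. We conclude with \eqref{eq:conv}.
\end{proof}

If $\varphi$ is finite and tends to zero, Proposition~\ref{prop:burst} yields input-to-state stability as in Steps 3 and 4 above, now with an explicit gain.

We compare this design with arbitrary ones. A \emph{scheme} consists of a deterministic causal sensor and a deterministic causal estimator, with fixed initializations. The times and contents of the messages sent during $[0,t]$ may be any function of $(x,u)$ on $[0,t]$. In particular, the sensor may know the model and the input, measure the whole state continuously, and have unlimited memory. The estimate $\hat x(t)$ may be any function of $u$ on $[0,t]$ and of the time-stamped messages sent during $[0,t]$.

Consider the trajectories of \eqref{eq:plant} with $x(0)=0$ and $v=0$. A scheme has \emph{gain} $\gamma$, where $\gamma:\R_{\ge0}\to\R_{\ge0}$ is nondecreasing, if $|x(t)-\hat x(t)|\le\gamma(\|w\|_\infty)$ for all $t$, all $u$ and all bounded $w$. Its \emph{worst-case rate at amplitude} $M>0$ is
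\[
\Lambda(M):=\sup\Big\{\limsup_{t\to\infty}\frac{\text{number of messages in }[0,t]}{t}\ :\ \sup_{t\ge0}|y(t)|\le M\Big\},
\]
where the supremum is over $u$ and $w$. The function $\Lambda$ is nondecreasing.

\begin{lem}\label{lem:lower}
Let $(A,B)$ be controllable. There is $K_0\ge1$, depending only on $(A,B,C,h)$, such that every scheme with gain $\gamma$ satisfies, for all $\rho>0$ and $s\in\Z_{>0}$,
\begin{equation}\label{eq:lower}
\rho R(sh)>\gamma(\rho)\quad\Longrightarrow\quad\Lambda\big(K_0\rho R(sh)\big)\ge\frac1{(s+1)h}.
\end{equation}
\end{lem}

\begin{proof}
The minimum-energy input that steers a state $x^*$ to $0$ in time $h$ is linear in $x^*$. So there is $K_0\ge\max\{1,\|C\|\}$ such that $|Cx|\le K_0|x^*|$ along this maneuver.

Suppose $\rho R(sh)>\gamma(\rho)$. Let $w^*$, with $\|w^*\|_\infty\le\rho$, steer $0$ to a state $x^*$ with $|x^*|=\rho R(sh)$ in time $sh$ under zero input. Assume that $u$ and $w$ have been constructed on $[0,t']$, with $|w|\le\rho$ and $x(t')=0$. Consider the two continuations on $(t',t'+sh]$ given by $u=0$ and $w=\pm w^*(\cdot-t')$, extended by zero afterwards. By causality, they produce the same messages on $[0,t']$.

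If neither produced a message in $(t',t'+sh]$, they would give the same estimate at $t'+sh$. The states at that time are $\pm x^*$, so one of the two errors would be at least $|x^*|>\gamma(\rho)$, a contradiction. We keep a continuation that produces a message in $(t',t'+sh]$. We then set $w=0$ and use $u$ to return to the origin at time $t'+(s+1)h$. As $R$ is nondecreasing, $|y|\le K_0\rho R(sh)$ on the whole of $[t',t'+(s+1)h]$.

Repeating this from $t'=0$ gives a trajectory that obeys this output bound and has at least one message in each consecutive interval of length $(s+1)h$.
\end{proof}

\begin{thm}\label{thm:opt}
Let $(A,B)$ be controllable and let \eqref{eq:rank} hold. There is a constant $K_*$, depending only on $(A,B,C,h,N,L,\lambda)$, with the following property. For every scheme with gain $\gamma$ and worst-case rate $\Lambda$, there is a threshold $\varphi$ such that the burst version, started from $\hat x(0)=0$ and $p_0=0$,
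\begin{enumerate}
\item has gain $\rho\mapsto K_*(\rho+\gamma(\rho))$;
\item has worst-case rate at most $\max\{N,2\}\,\Lambda(M)$, simultaneously for all $M>0$.
\end{enumerate}
\end{thm}

\begin{proof}
With the convention $\sup\emptyset=0$, define the nonincreasing function
\[
\varphi(s):=2\sup\Big\{M>0:\ \Lambda(M)<\frac1{(s+1)h}\Big\}\in[0,\infty].
\]

(i) Fix $\rho>0$ and $s\in\Z_{>0}$. Let $\rho'\in(0,\rho]$ satisfy $2K_0\rho'R(sh)<\varphi(s)$. Since $\Lambda$ is nondecreasing, $\Lambda(K_0\rho'R(sh))<1/((s+1)h)$. Then \eqref{eq:lower} forces $\rho'R(sh)\le\gamma(\rho')\le\gamma(\rho)$. Taking the supremum over such $\rho'$,
\[
\min\{\rho R(sh),\ \varphi(s)/(2K_0)\}\le\gamma(\rho),
\]
which is trivially true when $\varphi(s)=0$ as well. Hence $\Gamma_*\le2K_0\gamma$. When $x(0)=0$ we have $\xi(0)=0$ and $\zeta_0=0$, so Proposition~\ref{prop:burst} gives (i) with $K_*:=2K_0K'$.

(ii) Let $|y|\le M$, and suppose that a burst other than the first starts at step $k$. Then $\bar y_k$ is an earlier output sample, so $\varphi(\eta_k)<|y_k-\bar y_k|\le2M$. By the definition of $\varphi$,
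\begin{equation}\label{eq:gap}
(\eta_k+1)h\,\Lambda(M)\ge1 .
\end{equation}
If $\Lambda(M)=0$, there is thus at most one burst. If $\Lambda(M)=\infty$, there is nothing to prove. Otherwise, note that the previous burst started $\eta_k+N-1$ steps before $k$, and that $\eta_k+N-1\ge(\eta_k+1)N/\max\{N,2\}$. By \eqref{eq:gap}, consecutive bursts start at least $N/(\max\{N,2\}\Lambda(M))$ time units apart. Each contains $N$ transmissions, which proves (ii).
\end{proof}

In this worst-case sense, and up to the linear term in (i), a copy of the observer at the sensor is worth only constant factors. It may of course save more on particular trajectories. Lemma~\ref{lem:lower} also explains the two differences noted above.

\begin{cor}\label{cor:nec}
Let $(A,B)$ be controllable and $A$ not Hurwitz, and consider any scheme with gain $\gamma$.
\begin{enumerate}
\item If $\gamma(\rho)\to0$ as $\rho\to0$, then $\Lambda(M)>0$ for every $M>0$.
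\item If $\gamma$ is linear, then $\inf_{M>0}\Lambda(M)>0$.
\end{enumerate}
\end{cor}

\begin{proof}
As $A$ is not Hurwitz, the system $\dot x=Ax+w$ is not bounded-input bounded-state stable, so $R$ is unbounded. Given $M$ and $s$, put $\rho:=M/(K_0R(sh))$. In case (i), $\gamma(\rho)<M/K_0=\rho R(sh)$ for $s$ large. In case (ii), with $\gamma(\rho)=G\rho$, the same inequality holds as soon as $R(sh)>G$, whatever the value of $M$. In both cases \eqref{eq:lower} gives $\Lambda(M)\ge1/((s+1)h)$.
\end{proof}

By item (i), a scheme that falls silent on all small outputs, like that of \cite{petri21}, cannot be input-to-state stable for these plants, however powerful its sensor. By item (ii), a rate that vanishes with the output amplitude rules out a linear gain. Our design has such a rate whenever $\varphi$ is positive, by \eqref{eq:count} with $y^\circ$ constant.

\section{Case study}\label{sec:case}

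We evaluate the bounds in closed form for the lithium-ion battery of \cite[Section~VI]{petri21}. Its states are the voltage across an RC branch and the state of charge, and its input is the current. As in \cite{petri21}, the known offset and feedthrough are removed from the output. This leaves
\[
A=\begin{bmatrix}-1/\tau_b&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1/C_b\\-1/Q_b\end{bmatrix},\qquad
C=\begin{bmatrix}-1&\alpha_f\end{bmatrix},
\]
with $\tau_b=7$~s, $\alpha_f=0.6$ and $C_b,Q_b>0$. The system is controllable and observable, and we take $T=I$. Since
\[
\det O(a^1,a^2)=\alpha_f\big(e^{a^2h/\tau_b}-e^{a^1h/\tau_b}\big),
\]
every $h>0$ is $2$-regular, and the observer stores two samples. With the threshold \eqref{eq:phi}, the unperturbed error converges to zero at any prescribed exponential rate, with any prescribed minimum inter-event time and for every current profile.

Here $\|e^{At}\|=1$ for $t\ge0$, and a constant disturbance on the second state shows that $R(t)=t$. Take the burst version with $N=2$ and $\varphi(s)=G^2/(sh)$, where $G>0$. The minimum of two numbers is at most their geometric mean, so $\Gamma_*(\rho)\le G\sqrt\rho$. If $|y|\le M$, any burst after the first requires $\eta_kh>G^2/(2M)$. The worst-case rate is therefore at most $4M/G^2$.

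Conversely, take any scheme whose gain is at most $G\sqrt\rho$ for small $\rho$. For small $M$, apply \eqref{eq:lower} with $s=\lfloor K_0G^2/(Mh)\rfloor+1$ and $\rho=M/(K_0sh)$. This gives
\[
\Lambda(M)\ge\frac{M}{K_0G^2+2hM}.
\]
For a square-root disturbance gain, the best possible worst-case rate is thus of order $M$ as $M\to0$, and a threshold inversely proportional to the length of the silence attains it.

\section{Conclusions}\label{sec:concl}

For detectable linear plants, a sensor with one auxiliary scalar and no model is enough for asymptotic, input-to-state stable event-triggered estimation. The minimum inter-event time can be arbitrarily large, and the plant trajectories need not be bounded. For controllable plants, a burst version of the rule achieves the best worst-case trade-off between disturbance gain and transmission rate, up to constant factors and a linear term in the gain.

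The results rely on a shared clock and an ideal channel, because the observer draws conclusions from the absence of a packet. When the plant has complex eigenvalues, the gain $\Gamma$ of Theorem~\ref{thm:iss} may be large for nearly resonant periods, whereas the burst version needs only the open condition \eqref{eq:rank}. Packet losses, clock drift, nonlinear plants and the best constants in Theorem~\ref{thm:opt} are left open.

\end{document}
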